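# A Larger Rate Region and Capacity Results for the Half-Duplex Cooperative MAC with a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study two half-duplex users that overhear each other while sending to one destination. The listening schedule is fixed in advance, and the receivers have independent noises. We enlarge the partial decode-forward (PDF) region of Abu Al Haija and Vu, and we prove an outer bound that allows any number of rounds of interaction. For the Gaussian channel with average power constraints, let $a_i^2$ be the SNR of user $i$ at the other user divided by its SNR at the destination. If each $a_i^2$ is at most $1/2$ or at least $2$, PDF achieves the sum capacity at all powers. For the remaining gains it is within $0.066$ bit of the sum capacity. Some exceptional range is unavoidable: near any channel with $a_1=1$ and $0<a_2\le1$, the new scheme has a strictly larger sum rate than PDF. We also find the whole capacity region under explicit strong-link conditions, for Gaussian channels and for discrete channels with idle inputs.

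## I. Introduction

Transmitters that overhear each other can share parts of their messages and send them coherently. Cover and El Gamal introduced decode-forward and compress-forward for the relay channel [1]. Willems et al. applied decode-forward to the multiple access channel (MAC) with generalized feedback [2], and Sendonaris et al. developed it for wireless users [3]. Outer bounds for this MAC were derived from dependence balance by Tandon and Ulukus [4] and by Gohari and Kramer [5].

For half-duplex users, Abu Al Haija and Vu gave a three-slot PDF scheme and its rate region [6], and later optimized its parameters [7]. Their outer bound [8] lets each listening user see the destination's output too. It gives the capacity of physically degraded Gaussian channels, but leaves the case of independent noises open. Tuninetti determined the Gaussian capacity region within $4.82$ bits, in a complex model that also permits message-dependent schedules [9].

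In this paper we improve the result of [6] from both sides, for fixed schedules and independent noises.

- Theorem 1 gives a region that contains the region of [6]. Theorem 5 shows that the inclusion is strict for an open set of Gaussian channels. For some of them both inter-user links are weaker than the direct links, and cooperation still increases the sum capacity.
- Theorem 4 gives the Gaussian sum capacity at all powers whenever each inter-user SNR differs from the corresponding direct SNR by a factor of at least 2, in either direction. Otherwise it gives the sum capacity within $0.066$ bit.
- Theorems 3 and 6 give explicit strong-link conditions under which the region of [6] is the capacity region.

In the new scheme, one user returns a quantized observation to the other, and both forward it. This idea is due to Gabbai and Bross [10] for relay channels with feedback; see also Wu [11]. The strict gain comes from our choice of quantizer, which decodes a short inner code only when the noise happens to be favorable.

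The converse builds on work on the relay channel. Its auxiliary variable and its penalty for forwarded noise follow El Gamal, Gohari and Nair [12]. Concentration and transport inequalities were used in relay converses by Wu, Barnes and Özgür [13], Liu and Özgür [14], and Bai, Wu and Özgür [15]. We extend these tools to two interacting users, with constants that meet the inner bound.

Section II defines the channel. Sections III and IV give the inner and outer bounds, Section V treats Gaussian channels, and Section VI concludes. The longer proofs are in the appendices.

## II. Channel Model

The channel has three modes.

- In mode 1, user 1 sends $X_{10}$. The destination and user 2 receive $Y_1$ and $Y_{12}$, with law $p(y_1|x_{10})p(y_{12}|x_{10})$.
- In mode 2, user 2 sends $X_{20}$. The destination and user 1 receive $Y_2$ and $Y_{21}$, with law $p(y_2|x_{20})p(y_{21}|x_{20})$.
- In mode 3, the users send $X_{13}$ and $X_{23}$. Only the destination listens, with law $p(y_3|x_{13},x_{23})$.

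The channel is memoryless. Alphabets are finite except in the Gaussian case, and logarithms are natural.

A code of length $n$ assigns a mode to each time in advance. Modes may alternate arbitrarily, and $\alpha_m$ is the fraction of time in mode $m$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. Each input is a function of its user's message and past observations. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability. Its largest sum rate is $C_{\rm sum}$.

For durations $\alpha_m$ and a distribution $p(x_{10})p(x_{20})p(s)p(x_{13}|s)p(x_{23}|s)$, write

$$
\begin{aligned}
B_1&=\alpha_1I(X_{10};Y_{12}), & B_2&=\alpha_2I(X_{20};Y_{21}),\\
D_1&=\alpha_1I(X_{10};Y_1), & D_2&=\alpha_2I(X_{20};Y_2),\\
J_1&=\alpha_3I(X_{13};Y_3|S,X_{23}), & J_2&=\alpha_3I(X_{23};Y_3|S,X_{13}),\\
J_3&=\alpha_3I(X_{13},X_{23};Y_3|S), & J_4&=\alpha_3I(X_{13},X_{23};Y_3).
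\end{aligned}\tag{1}
$$

The achievable region $\mathcal R_{\rm PDF}$ of [6] is the closed convex hull of the pairs $R_1=R_{12}+R_{13}$, $R_2=R_{21}+R_{23}$ whose nonnegative parts satisfy

$$
\begin{gathered}
R_{12}\le B_1,\quad R_{21}\le B_2,\quad R_{13}\le J_1,\quad R_{23}\le J_2,\\
R_{13}+R_{23}\le J_3,\qquad R_1+R_2\le D_1+D_2+J_4,\\
R_1+R_{23}\le D_1+\alpha_3I(X_{13},X_{23};Y_3|S_2),\\
R_2+R_{13}\le D_2+\alpha_3I(X_{13},X_{23};Y_3|S_1),
\end{gathered}\tag{2}
$$

where $S=(S_1,S_2)$ has independent components. The additional parts $R_{10},R_{20}$ in [6] can be merged into $R_{12},R_{21}$ without violating any constraint.

## III. A Half-Duplex Coding Scheme

The scheme uses three consecutive slots and independent blocks, as in [6]. The main change is that user 2's signal in slot 2 depends on what it heard in slot 1.

### A. Achievable Rate Region

Fix the durations and a distribution

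$$p(u,x_{10})\,p(\hat y|u,y_{12})\,p(v,x_{20})\,p(s)p(x_{13}|s)p(x_{23}|s).$$

Put

$$\Delta=\alpha_1I(\hat Y;Y_{12}|U,X_{10}),\quad F_1=\alpha_1I(X_{10};Y_1,\hat Y|U),\quad F_2=\alpha_2I(X_{20};Y_2|V).$$

**Theorem 1.** *The pair $R_1=R_{12}+R_{13}$, $R_2=R_{21}+R_{23}$ is achievable if its nonnegative parts satisfy*

$$
\begin{aligned}
R_{12}&<\alpha_1I(U;Y_{12}),\\
R_{21}+\Delta&<\alpha_2I(V;Y_{21}),\\
R_{13}&<F_1+J_1,\\
R_{23}&<F_2+J_2,\\
R_{13}+R_{23}&<F_1+F_2+J_3,\\
R_2+\Delta&<D_2+J_4,\\
R_{13}+R_2+\Delta&<\alpha_1I(X_{10};Y_1|U)+D_2+J_4,\\
R_1+R_2+\Delta&<D_1+D_2+J_4.
\end{aligned}\tag{3}
$$

*An inequality with zero left side may be dropped if it does not contain $\Delta$ or if $\hat Y$ is constant.*

Take $U=X_{10}$, $V=X_{20}$ and $\hat Y$ constant. The conditional terms in the last two lines of (2) are at most $J_4$, so every solution of (2), scaled by any factor below one, satisfies Theorem 1. Hence the closed convex hull of the new region contains $\mathcal R_{\rm PDF}$.

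### B. Encoding Technique

*1) Codebook generation:* Let the index $l$ have rate $\hat R=\alpha_1I(\hat Y;Y_{12}|U)+\delta$ for a small $\delta>0$. If $\hat Y$ is constant, omit $l$. Write $j=(w_{12},l,w_{21})$. Generate independent random superposition codebooks for the three slots:

- Slot 1 has words $u(w_{12})$. Given each of them, draw $x_{10}(w_{12},w_{13})$ from $p(x_{10}|u)$ and, independently, $\hat y(w_{12},l)$ from $p(\hat y|u)$.
- Slot 2 has words $v(j)$, with satellites $x_{20}(j,w_{23})$.
- Slot 3 has words $s(j)$, with satellites $x_{13}(j,w_{13})$ and $x_{23}(j,w_{23})$.

*2) Encoding:* The users act as in Table I, each using its own estimate of $j$.

| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| User 1 | sends $x_{10}(w_{12},w_{13})$ | decodes $(l,w_{21})$ | sends $x_{13}(j,w_{13})$ |
| User 2 | decodes $w_{12}$, selects $l$ | sends $x_{20}(j,w_{23})$ | sends $x_{23}(j,w_{23})$ |

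*Table I: One block of the scheme.*

### C. Decoding Technique

*1) At the users:* User 2 decodes $w_{12}$ by joint typicality of $u$ and $y_{12}$. It then selects $l$ so that $(u,\hat y(w_{12},l),y_{12})$ is typical. User 1 looks for the unique $(l,w_{21})$ such that both $(u,x_{10},\hat y(w_{12},l))$ and $(v(j),y_{21})$ are typical. Its own codeword thus serves as side information.

*2) At the destination:* The destination looks for the unique $(j,w_{13},w_{23})$ such that $(u,x_{10},\hat y,y_1)$, $(v,x_{20},y_2)$ and $(s,x_{13},x_{23},y_3)$ are all typical.

### D. Error Analysis

It suffices to analyze the system in which the users transmit with the correct indices, since it agrees with the real system until a decoder errs. By the covering and conditional typicality lemmas [16], a suitable $l$ exists and the true words pass all tests with probability tending to one.

Let $K=\alpha_1I(\hat Y;X_{10}|U)$. The Markov structure gives $K=\alpha_1I(\hat Y;X_{10},Y_1|U)$ and $\hat R=K+\Delta+\delta$. Table II lists the classes of wrong candidates. A class with entries $(r,E)$ has about $e^{nr}$ members. By the joint typicality lemma [16], each passes with probability at most $e^{-n(E-\delta)}$ when the typicality parameters are small enough.

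| Decoder | Wrong candidate | $r$ | $E$ |
|---|---|---|---|
| User 2 | $w_{12}$ | $R_{12}$ | $\alpha_1I(U;Y_{12})$ |
| User 1 | $w_{21}$ only | $R_{21}$ | $\alpha_2I(V;Y_{21})$ |
| User 1 | $l$ | $\hat R+R_{21}$ | $K+\alpha_2I(V;Y_{21})$ |
| Dest. | $w_{13}$ only | $R_{13}$ | $F_1+J_1$ |
| Dest. | $w_{23}$ only | $R_{23}$ | $F_2+J_2$ |
| Dest. | $w_{13},w_{23}$ only | $R_{13}+R_{23}$ | $F_1+F_2+J_3$ |
| Dest. | $w_{21}$, with $w_{12},l,w_{13}$ right | $R_2$ | $D_2+J_4$ |
| Dest. | $w_{21},w_{13}$, with $w_{12},l$ right | $R_{13}+R_2$ | $F_1+D_2+J_4$ |
| Dest. | $l$, with $w_{12},w_{13}$ right | $\hat R+R_2$ | $K+D_2+J_4$ |
| Dest. | $l,w_{13}$, with $w_{12}$ right | $\hat R+R_{13}+R_2$ | $K+\alpha_1I(X_{10};Y_1\mid U)+D_2+J_4$ |
| Dest. | $w_{12}$ | $\hat R+R_1+R_2$ | $K+D_1+D_2+J_4$ |

*Table II: Error classes.*

The selection of $l$ does not affect these bounds. For a fixed candidate $l'$, first condition on all of slot 1. If $l'\ne l$, the candidate's words in slots 2 and 3 are independent of the outputs, which gives the exponents for those slots. Then drop the condition $l'\neq l$ and use that $\hat y(w_{12},l')$ is independent of $y_1$ and the $x_{10}$ words given $u$.

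Under (3), every nonempty class has $r<E-\delta$ for small $\delta$. The union bound proves Theorem 1. ∎

## IV. An Outer Bound

### A. The Bound

Let $c\ge0$. Call the link from user 1 to user 2 *$c$-dominant* if

$$I(X_{10};Y_1)\le I(p,Q)+c\sum_xp(x)\,\mathrm{KL}\big(Q(\cdot|x)\,\big\|\,p_{Y_{12}|x}\big)\tag{4}$$

for every input law $p$ and every channel $Q$ from the alphabet of $X_{10}$ to that of $Y_{12}$. Here $I(p,Q)$ is the mutual information across $Q$, and KL is relative entropy. The definition for the other link is symmetric. The minimum of the right side over $Q$ is the Augustin–Csiszár information [17] of order $\theta=c/(1+c)$.

Put

$$A_1=B_1+J_1,\quad A_2=B_2+J_2,\quad A_3=B_1+B_2+J_3,\quad A_4=D_1+D_2+J_4.$$

**Theorem 2.** *Suppose both links are $c$-dominant. For every $(R_1,R_2)\in\mathcal C$ and $\epsilon>0$, there are parameters in (1) and numbers $\Delta_1,\Delta_2\ge0$ such that*

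$$
\begin{aligned}
R_i&\le A_i+c\Delta_i+\epsilon\qquad(i=1,2),\\
R_1+R_2&\le A_3+c(\Delta_1+\Delta_2)+\epsilon,\\
R_1+R_2&\le A_4-(\Delta_1+\Delta_2)+\epsilon.
\end{aligned}\tag{5}
$$

The proof is in Appendix A. The number $\Delta_i$ is the rate at which noise overheard in mode $i$ is forwarded to the destination. A code can exceed the decoding constraints only by forwarding noise, and the last inequality charges it for doing so.

### B. Capacity Region for Strong Links

Say that the channel has *idle inputs* if each user has a mode-3 symbol that reduces $p(y_3|x_{13},x_{23})$ to the other user's direct channel $p(y_i|x_{i0})$. Let $C_\infty=\max_{p(x_{13},x_{23})}I(X_{13},X_{23};Y_3)$.

**Theorem 3.** *Suppose the channel has idle inputs and both links are $c$-dominant. Let $\theta=c/(1+c)$. If*

$$\max_{p(x_{10})}\big[(1-\theta)I(X_{10};Y_{12})+\theta I(X_{10};Y_1)\big]\ge C_\infty\tag{6}$$

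*and the same holds for user 2, then $\mathcal C=\mathcal R_{\rm PDF}$.*

The proof is in Appendix C. A finite sufficient condition for (4), with TV denoting total variation distance, is

$$\mathrm{KL}(p_{Y_1|x}\|p_{Y_1|x'})\le\tfrac\theta2\,\mathrm{TV}(p_{Y_{12}|x},p_{Y_{12}|x'})^2\quad\text{for all }x,x'.$$

To see this, let $X,X'$ be independent with law $p$, and let $q$ be the output law of $Q$. By Pinsker's inequality, the triangle inequality and $s^2+ct^2\ge\theta(s+t)^2$, the right side of (4) is at least

$$2\theta\,\mathbb E\,\mathrm{TV}(p_{Y_{12}|X},q)^2\ge\tfrac\theta2\,\mathbb E\,\mathrm{TV}(p_{Y_{12}|X},p_{Y_{12}|X'})^2.$$

By convexity, the left side of (4) is at most $\mathbb E\,\mathrm{KL}(p_{Y_1|X}\|p_{Y_1|X'})$.

For example, fix any inter-user channels with at least two inputs and distinct rows. Theorem 3 then applies to every destination channel with idle inputs whose rows are all close enough to one fixed positive distribution.

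## V. Gaussian Channels

### A. Gaussian Channel Model

When the direct gains are nonzero, the real Gaussian channel of [6] can be rescaled to

$$
\begin{gathered}
Y_{12}=a_1X_{10}+Z_1,\qquad Y_{21}=a_2X_{20}+Z_2,\\
Y_1=X_{10}+Z_{01},\qquad Y_2=X_{20}+Z_{02},\qquad Y_3=X_{13}+X_{23}+Z_{03}.
\end{gathered}
$$

Here $a_i\ge0$ and the noises are independent $N(0,1)$. User $i$ has expected power at most $P_i>0$, averaged over the block. Let $C(x)=\frac12\log(1+x)$.

Take $X_{i0}\sim N(0,p_i)$ and $X_{i3}=\sqrt{q_i}\,\check X_i+\sqrt{u_i}\,S$, where $\check X_1,\check X_2,S$ are independent $N(0,1)$ and

$$\alpha_ip_i+\alpha_3(q_i+u_i)\le P_i\qquad(i=1,2).\tag{7}$$

With $g_i=a_i^2$, the terms in (1) become

$$
\begin{gathered}
B_i=\alpha_iC(g_ip_i),\quad D_i=\alpha_iC(p_i),\quad J_i=\alpha_3C(q_i)\qquad(i=1,2),\\
J_3=\alpha_3C(q_1+q_2),\qquad J_4=\alpha_3C\big(q_1+q_2+(\sqrt{u_1}+\sqrt{u_2})^2\big).
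\end{gathered}\tag{8}
$$

These expressions are jointly concave in the durations and the energies $\alpha_ip_i,\alpha_3q_i,\alpha_3u_i$. We also use them with other values of $g_i$, and define

$$\Gamma(g_1,g_2)=\sup\min\{A_3,A_4\},$$

where the supremum is over all durations and powers satisfying (7). As in [6], $\mathcal R_{\rm PDF}$ is evaluated with Gaussian signals. Let $R_{\rm PDF}$ be its largest sum rate.

### B. Sum Capacity

Define

$$
g(a)=\begin{cases}1,&a^2\le\frac12,\\[2pt] \dfrac{3a^2(1+a^2)}{7a^2-a^4-1},&\frac12<a^2<2,\\[6pt] a^2,&a^2\ge2.\end{cases}
$$

**Theorem 4.** *For all gains and powers, $R_{\rm PDF}=\Gamma(\max\{1,a_1^2\},\max\{1,a_2^2\})$ and*

$$R_{\rm PDF}\le C_{\rm sum}\le\Gamma\big(g(a_1),g(a_2)\big)\le R_{\rm PDF}+\tfrac14\log\tfrac65 .$$

*In particular, $C_{\rm sum}=R_{\rm PDF}$ if neither $a_1^2$ nor $a_2^2$ lies in $(\frac12,2)$. If both are at most $\frac12$, then $C_{\rm sum}=C(P_1+P_2)$.*

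The proof is in Appendices B and C. The additive gap is less than $0.066$ bit per real channel use. For comparison, the outer bound of [8] has $1+a_i^2$ in place of $g(a_i)$.

### C. Gain of the New Scheme

The equality $C_{\rm sum}=R_{\rm PDF}$ does not extend to all gains.

**Theorem 5.** *Fix $P_1,P_2>0$ and $b\in(0,1]$. For all $(a_1,a_2)$ in some neighborhood of $(1,b)$, the scheme of Section III, applied to blocks of symbols in slot 1, achieves a sum rate strictly larger than $R_{\rm PDF}$. In particular, $C_{\rm sum}>C(P_1+P_2)$ for some channels with $a_1<1$ and $a_2<1$.*

The proof is in Appendix D. For $a_1,a_2\le1$, PDF gives only $C(P_1+P_2)$. The same limit holds for every scheme whose simultaneous inputs are uncorrelated, such as compress-forward with independent codebooks.

The gain arises as follows. User 1 sends words of an inner code of length $k$ whose rate is slightly above the capacity of its links. Occasionally user 2 can decode a word that the destination cannot. Such words give the users about $\sqrt k$ nats per inner block that they share and the destination lacks. Telling user 1 which words were decoded costs only $O(1)$ nats per inner block.

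### D. Capacity Region

**Theorem 6.** *Let $a_1,a_2>1$ and $\theta=1/\min\{a_1^2,a_2^2\}$. If*

$$a_i^{2(1-\theta)}P_i\ge\big(\sqrt{P_1}+\sqrt{P_2}\big)^2\qquad(i=1,2),$$

*then $\mathcal C=\mathcal R_{\rm PDF}$. For $P_1=P_2$, it suffices that $a_1^2,a_2^2\ge5.5$.*

The proof is in Appendix C.

## VI. Conclusion

For fixed schedules and independent Gaussian noises, three-slot PDF achieves the sum capacity unless an inter-user SNR is within a factor of 2 of the corresponding direct SNR. Near equal SNRs, returning a quantized observation can do strictly better. We have not quantified that gain or the neighborhood in Theorem 5, beyond the limits set by Theorem 4. The exact sum capacity in the exceptional range remains open, as does the whole region outside the strong-link conditions. The outer bounds do not cover message-dependent schedules.

## Appendix A: Proof of the Outer Bound

Fix a code and put $W=(W_1,W_2)$. Let $\mathcal T_m$ be the set of times in mode $m$. At time $t$, let $\mathsf X_t$ be the active input, or the pair $(\mathsf X_{1t},\mathsf X_{2t})$ in mode 3. Let $\mathsf Y_t$ be the destination's output and $\mathsf T_t$ the listening user's output, taken to be constant in mode 3. We use three facts.

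1. Each input of user $i$ at time $t$ is a function of $(W_i,\mathsf T^{t-1})$.
2. Given $(W,\mathsf T^n)$, the outputs $\mathsf Y_t$ are independent and follow their channel laws. This holds because the noises are independent and no user observes $\mathsf Y^n$.
3. Given $\mathsf T^{t-1}$, the messages are independent, and hence so are $\mathsf X_{1t}$ and $\mathsf X_{2t}$. Indeed, each factor in the likelihood of $\mathsf T^{t-1}$ involves only one message.

Define

$$\nu_t=I(\mathsf T_t;\mathsf Y^n|W,\mathsf T^{t-1}),\qquad \Delta_i=\frac1n\sum_{t\in\mathcal T_i}\nu_t .$$

*The cost of forwarded noise.* By the chain rule and fact 2,

$$I(W;\mathsf Y^n)=I(W,\mathsf T^n;\mathsf Y^n)-\sum_t\nu_t\le\sum_tI(\mathsf X_t;\mathsf Y_t)-n(\Delta_1+\Delta_2).\tag{9}$$

*Replacing the outputs one at a time.* Let $\tilde{\mathsf Y}_t=\mathsf T_t$ in modes 1 and 2, and $\tilde{\mathsf Y}_t=\mathsf Y_t$ in mode 3. Put $L_t=(\tilde{\mathsf Y}^{t-1},\mathsf Y_{t+1}^n)$. Telescoping $I(W;\tilde{\mathsf Y}^t,\mathsf Y_{t+1}^n)$ gives

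$$I(W;\mathsf Y^n)-I(W;\tilde{\mathsf Y}^n)=\sum_{t\notin\mathcal T_3}\big[I(W;\mathsf Y_t|L_t)-I(W;\mathsf T_t|L_t)\big].\tag{10}$$

The same identity holds with every term conditioned on $W_1$, or on $W_2$.

Fix $t\notin\mathcal T_3$, and let $L$ be $L_t$, $(L_t,W_1)$ or $(L_t,W_2)$. The input $\mathsf X_t$ is a function of $(W,L)$, and $(W,L)-\mathsf X_t-\mathsf Y_t$ is a Markov chain by fact 2. Therefore

$$I(W;\mathsf Y_t|L)-I(W;\mathsf T_t|L)\le I(\mathsf X_t;\mathsf Y_t|L)-I(\mathsf X_t;\mathsf T_t|L).\tag{11}$$

For each value of $L$, apply (4) with $p$ the conditional law of $\mathsf X_t$ and $Q$ the conditional law of $\mathsf T_t$ given $\mathsf X_t$. Averaging bounds the right side of (11) by $c\,I(\mathsf T_t;L|\mathsf X_t)$. By memorylessness and fact 1,

$$I(\mathsf T_t;L|\mathsf X_t)\le I(\mathsf T_t;W,\mathsf T^{t-1},\mathsf Y^n|\mathsf X_t)=\nu_t .\tag{12}$$

Expanding $I(W;\tilde{\mathsf Y}^n)$ by the chain rule in (10) now gives

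$$I(W;\mathsf Y^n)\le\sum_{t\notin\mathcal T_3}\big[I(\mathsf X_t;\mathsf T_t)+c\nu_t\big]+\sum_{t\in\mathcal T_3}I(\mathsf X_t;\mathsf Y_t|\mathsf T^{t-1}).\tag{13}$$

Next condition on $W_2$. At times in $\mathcal T_2$ the input is determined by the conditioning. These times contribute nothing, either to (10) or to the chain rule. Hence

$$I(W_1;\mathsf Y^n|W_2)\le\sum_{t\in\mathcal T_1}\big[I(\mathsf X_t;\mathsf T_t)+c\nu_t\big]+\sum_{t\in\mathcal T_3}I(\mathsf X_{1t};\mathsf Y_t|\mathsf X_{2t},\mathsf T^{t-1}),\tag{14}$$

and symmetrically for $W_2$.

Choose a uniform time in each mode. In mode 3, let $S$ consist of that time $t$ and $\mathsf T^{t-1}$. Fact 3 gives the factorization required in (1). Concavity of mutual information in the input law and Fano's inequality turn (9), (13) and (14) into (5). ∎

## Appendix B: The Outer Bound for Gaussian Channels

We use Talagrand's inequality [18]: if $(Z,G)$ is the increasing coupling of a law $\mu$ on $\mathbb R$ with $N(0,1)$, then $\mathbb E(Z-G)^2\le2\,\mathrm{KL}(\mu\|N(0,1))$.

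**Lemma 1.** *Let $\mathbb EX^2=p<\infty$, and let $Z\sim N(0,1)$ be independent of $X$. Let $L$ have any joint law with $(X,Z)$, and let $Z_0\sim N(0,1)$ be independent of $(X,Z,L)$. For $a\ge0$ and $0\le\rho<1$, put $T=aX+Z$ and*

$$g=\frac{1+a^2-2a\rho}{1-\rho^2},\qquad c=\max\Big\{\frac{\rho^2}{1-\rho^2},\ \frac{a\rho}{1+a^2-2a\rho}\Big\}.\tag{15}$$

*Then*

$$I(X;X+Z_0|L)-I(X;T|L)\le C(gp)-C(a^2p)+c\,I(T;L|X).$$

*Proof.* Let $\nu=I(T;L|X)=I(Z;L|X)$, which we may assume finite. Given $(X,L)$, the law of $Z$ is then almost surely absolutely continuous. Let $G$ be the image of $Z$ under the increasing map from this conditional law to $N(0,1)$.

Thus $G$ is a function of $(X,Z,L)$, and it is standard normal and independent of $(X,L)$. Averaging Talagrand's inequality gives $\mathbb E(Z-G)^2\le2\nu$, so $\mathbb E[ZG]\ge1-\nu$.

With a fresh standard normal $G'$, set $Y'=X+\rho G+\sqrt{1-\rho^2}\,G'$. Then $(X,L,Y')$ has the same law as $(X,L,X+Z_0)$. For any $\kappa$, the difference in the lemma is therefore at most

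$$I(X;Y'|T,L)\le h(Y'-\kappa T)-h\big(\sqrt{1-\rho^2}\,G'\big)\le\frac12\log\frac{\mathbb E(Y'-\kappa T)^2}{1-\rho^2}.$$

Choose $\kappa=(ap+\rho)/(1+a^2p)$. Since $\mathbb E[XZ]=\mathbb E[XG]=0$,

$$\mathbb E(Y'-\kappa T)^2=(1-\kappa a)^2p+1+\kappa^2-2\kappa\rho\,\mathbb E[ZG]\le s+2\kappa\rho\nu,$$

where $s=(1-\rho^2)(1+gp)/(1+a^2p)$. By $\log(1+x)\le x$, the difference is at most $C(gp)-C(a^2p)+\kappa\rho\nu/s$. Finally,

$$\frac{\kappa\rho}s=\frac{\rho^2+a\rho\,p}{1-\rho^2+(1+a^2-2a\rho)p}\le c.\qquad∎$$

**Lemma 2.** *For $i=1,2$, choose $\rho_i\in[0,1)$ and let $(g_i,c_i)$ be given by (15) with $a=a_i$. Then the conclusion of Theorem 2 holds for the Gaussian channel, with $c=\max\{c_1,c_2\}$ and the expressions (7)–(8).*

*Proof.* Repeat Appendix A, using Lemma 1 to bound (11). For $t\in\mathcal T_i$, $i=1,2$, let $p_t=\mathbb E\mathsf X_t^2$. Since $I(\mathsf X_t;\mathsf T_t)\le C(a_i^2p_t)$, each bracket in (13) and (14) is replaced by $C(g_ip_t)+c\nu_t$. The corresponding term in (9) is at most $C(p_t)$.

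For $t\in\mathcal T_3$, let

$$q_{it}=\mathbb E\,\mathrm{Var}(\mathsf X_{it}|\mathsf T^{t-1}),\qquad u_{it}=\mathbb E\big(\mathbb E[\mathsf X_{it}|\mathsf T^{t-1}]\big)^2 .$$

By fact 3, the expected conditional variance of $\mathsf X_{1t}+\mathsf X_{2t}$ is $q_{1t}+q_{2t}$. By the Cauchy–Schwarz inequality, its second moment is at most $q_{1t}+q_{2t}+(\sqrt{u_{1t}}+\sqrt{u_{2t}})^2$. The Gaussian entropy bound gives the mode-3 expressions of (8) at each time.

Now average the powers within each mode. The averages satisfy (7), and concavity completes the proof. ∎

## Appendix C: Proofs of the Capacity Results

We first show that four inequalities suffice for membership in $\mathcal R_{\rm PDF}$.

**Lemma 3.** *Consider a discrete channel with idle inputs, or the Gaussian channel with (7)–(8) and $g_i=a_i^2$. Suppose the parameters satisfy $B_i\ge D_i$ for $i=1,2$. Then $\mathcal R_{\rm PDF}$ contains every nonnegative pair with*

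$$R_1\le A_1,\qquad R_2\le A_2,\qquad R_1+R_2\le\min\{A_3,A_4\}.\tag{16}$$

*Proof.* We may assume $R_i\ge D_i$. Indeed, if $R_1<D_1$, shorten slot 1 until $D_1=R_1$. Give the freed time to slot 3, where user 2 idles and user 1 sends $X_{10}$, now included in $S$. In the Gaussian case, then average the powers over slot 3.

This does not decrease $J_1,J_2,J_3$ or $A_4$. The new parameters satisfy $R_1\le B_1$ and $R_1+R_2\le B_1+B_2+J_2\le A_3$, so (16) still holds. Treat user 2 in the same way.

Set $R_{12}=\min\{R_1,B_1\}$ and $R_{21}=\min\{R_2,B_2\}$. Since $J_1,J_2\le J_3$, (16) gives the first two lines of (2). Put

$$e_1=R_{12}-D_1\ge0,\qquad e_2=R_{21}-D_2\ge0,\qquad r=R_{13}+R_{23}.$$

Then $r\le J_3$ and $e_1+e_2+r\le J_4$. It remains to arrange

$$e_1+r\le\alpha_3I(X_{13},X_{23};Y_3|S_2)$$

and the symmetric inequality.

In the discrete case, approximate $p(s)$ by a law with denominator $m$. Write $S$ as a function of $S_1+S_2\bmod m$, with $S_1,S_2$ independent and uniform. Each $S_i$ is independent of $S$, so both right sides equal $J_4$. The approximation is harmless because $\mathcal R_{\rm PDF}$ is closed.

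In the Gaussian case, write $S=\sqrt\eta\,S_1+\sqrt{1-\eta}\,S_2$ with independent standard normals and $\eta=e_1/(e_1+e_2)$. Any $\eta$ will do if $e_1=e_2=0$. By concavity of $C$, the right side is at least $\eta J_4+(1-\eta)J_3\ge e_1+r$. The other inequality is symmetric. ∎

### Proof of Theorem 4

*Achievability.* Let $\gamma_i=\max\{1,a_i^2\}$. By (2) and concavity, $R_{\rm PDF}\le\Gamma(\gamma_1,\gamma_2)$.

Conversely, take any parameters in the definition of $\Gamma(\gamma_1,\gamma_2)$. If $a_i\le1$, merge slot $i$ into slot 3 and count its energy as private energy of user $i$. By concavity this does not decrease $A_3$ or $A_4$. The terms $B_i$ now agree with those of the true channel, and $B_i\ge D_i$. Since $A_1+A_2\ge A_3$, Lemma 3 gives the sum rate $\min\{A_3,A_4\}$.

Hence $R_{\rm PDF}=\Gamma(\gamma_1,\gamma_2)$. Concavity also gives $\Gamma(1,1)=C(P_1+P_2)$.

*A second formula for $\Gamma$.* For $g_1,g_2\ge1$ we claim that

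$$\Gamma(g_1,g_2)=\sup\min\big\{A_4,\tfrac12(A_3+A_4)\big\}.\tag{17}$$

The inequality "$\le$" is clear, and the two objectives agree when $A_3\ge A_4$. Suppose $A_3<A_4$. For $t\in[0,1]$, replace $(q_i,u_i)$ by $(q_i+tu_i,(1-t)u_i)$, which preserves (7). The arguments of $C$ in $J_3$ and $J_4$ become

$$x(t)=q_1+q_2+t(u_1+u_2),\qquad y(t)=q_1+q_2+u_1+u_2+2(1-t)\sqrt{u_1u_2}.$$

We have $x\le y$ and $x'\ge-y'\ge0$. Since $C$ is increasing and concave, $A_3+A_4$ is nondecreasing in $t$. At $t=1$ we have $x=y$, so $A_3\ge A_4$. At some intermediate $t$, therefore, $A_3=A_4$, and this value is at least the original $\frac12(A_3+A_4)$. This proves (17).

*Converse.* For each link choose

$$
\rho=\begin{cases}a,&a^2\le\frac12,\\ (1+a^2)/(3a),&\frac12<a^2<2,\\ 1/a,&a^2\ge2.\end{cases}
$$

In each case $\rho^2\le\frac12$ and $3a\rho\le1+a^2$, so (15) gives $c\le1$. Substitution gives $g=g(a)$, and $g=1+(a-\rho)^2/(1-\rho^2)\ge1$.

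Apply Lemma 2. The last inequality in (5) gives $R_1+R_2\le A_4+\epsilon$. Since $c\le1$, averaging the last two gives $R_1+R_2\le\frac12(A_3+A_4)+\epsilon$. By (17), $C_{\rm sum}\le\Gamma(g(a_1),g(a_2))$.

*The gap.* For $1\le a^2\le2$, the inequality $g(a)\le\frac65a^2$ is equivalent to $(a^2-1)(2a^2-7)\le0$, which holds. Since $g(a)=a^2g(1/a)$, it follows that $g(a)\le\frac65\max\{1,a^2\}$ for all $a$.

Replacing $\gamma_i$ by $g(a_i)$ therefore increases $A_3$ by at most $\frac12\log\frac65$ and leaves $A_4$ unchanged. By (17), $\Gamma$ increases by at most $\frac14\log\frac65$. ∎

### Proof of Theorems 3 and 6

In the Gaussian case, take $\rho_i=1/a_i$ in Lemma 2. Then $g_i=a_i^2$ and $c/(1+c)=\theta$. Put $C_\infty=C((\sqrt{P_1}+\sqrt{P_2})^2)$. Hölder's inequality and the hypothesis give

$$(1-\theta)C(a_i^2P_i)+\theta C(P_i)\ge C\big(a_i^{2(1-\theta)}P_i\big)\ge C_\infty,$$

which is (6). The rest of the argument covers both channels. In both, $A_4\le C_\infty$. Also $B_i\ge D_i$; in the discrete case this is (4) with $Q$ the true channel.

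Let $\mathcal A\subset\mathbb R^4$ be the closure of the set of vectors lying componentwise below some $A=(A_1,\dots,A_4)$. This set is convex. In the discrete case, mix the input laws within each mode and add the selector to $S$. In the Gaussian case, use the concavity of (8).

Let $(R_1,R_2)\in\mathcal C$ and suppose that $\mathbf r=(R_1,R_2,R_1+R_2,R_1+R_2)\notin\mathcal A$. By separation, there is a nonzero $\lambda\ge0$ with

$$\lambda\cdot\mathbf r>\sup\lambda\cdot A.\tag{18}$$

Put $w_i=\lambda_i+\lambda_3+\lambda_4$, and assume by symmetry that $w_1\ge w_2$. Using only mode 1, with the input in (6), gives a vector $A=(B,0,B,D)$ with $B\ge D$. Hence

$$(w_1-\lambda_4)B+\lambda_4D<w_1R_1+w_2R_2\le w_1C_\infty\le w_1\big[(1-\theta)B+\theta D\big].$$

This forces $\lambda_4>\theta w_1$. Thus $c(\lambda_i+\lambda_3)\le\lambda_4$ for both $i$.

Add the four inequalities in (5) with weights $\lambda$. Both $\Delta_i$ have nonpositive coefficients, so letting $\epsilon\to0$ contradicts (18). Therefore $\mathbf r\in\mathcal A$. Lemma 3 and closedness give $(R_1,R_2)\in\mathcal R_{\rm PDF}$.

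The last statement of Theorem 6 follows from $5.5^{9/11}>4$. ∎

## Appendix D: Proof of the Strict Gain

Let $P=P_1+P_2$, and first take $(a_1,a_2)=(1,b)$. Group the symbols of slot 1 into vectors of length $k$, with input $X$ and outputs $Y_1,Y_{12}$. Let $\varphi$ be the density of $N(0,(1+P)I_k)$. For a finite-valued function $\hat Y$ of $Y_{12}$, put

$$G=I(X;\hat Y|Y_1),\qquad H=H(\hat Y|X),$$

$$\Lambda=\mathrm{KL}(p_{Y_1}\|\varphi)=kC(P)-I(X;Y_1)+\frac{\mathbb E\|X\|^2-kP}{2(1+P)}.\tag{19}$$

**Lemma 4.** *For every $\mu>0$, there are $k$, a finite-valued $X$ and such a function $\hat Y$ with $G>2\Lambda+\mu(H+1)$.*

*Proof.* We use threshold decoding and the normal approximation of the information density, as in [19]. Let

$$\sigma^2=\frac P{1+P},\qquad M=\big\lceil e^{kC(P)+3\sigma\sqrt k}\big\rceil.$$

Draw $x(1),\dots,x(M)$ independently from $N(0,PI_k)$, and let $X=x(m)$ with $m$ uniform. The quantities $G,H,\Lambda$ depend on the codebook, and we bound their averages.

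Let $\imath(x;y)=\log[p(y|x)/\varphi(y)]$, $\imath_1=\imath(X;Y_1)$ and $\imath_2=\imath(X;Y_{12})$. A coordinate with input $x$ and noise $z$ contributes

$$C(P)+\frac{(x+z)^2}{2(1+P)}-\frac{z^2}2.$$

Averaged over the codebook, $(\imath_1,\imath_2)$ is thus a sum of $k$ i.i.d. pairs with means $C(P)$, variances $\sigma^2$ and correlation coefficient $r=P/(2+2P)<\frac12$.

Let $\hat Y=m'$ if $m'$ is the only index with $\imath(x(m');Y_{12})>\log(kM)$. Otherwise let $\hat Y$ be an erasure.

*Bound on $H$.* An independent codeword $x'$ satisfies $\mathbb E\,e^{\imath(x';y)}=1$ for every $y$. By Markov's inequality and the union bound, some wrong index passes the test with probability at most $1/k$. Distinguishing correct decoding, erasure and wrong decoding gives

$$\mathbb EH\le\log3+k^{-1}\log M=O(1).$$

*Bound on $\Lambda$.* Let

$$\ell=\log\frac{p_{Y_1}(Y_1)}{\varphi(Y_1)}=\log\frac1M\sum_{m'}e^{\imath(x(m');Y_1)}.$$

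Jensen's inequality over the untransmitted words gives the usual soft-covering estimate

$$\mathbb E\Lambda=\mathbb E\ell\le\mathbb E\log(1+e^{\imath_1}/M)\le\log2+\mathbb E(\imath_1-\log M)^+.$$

*Bound on $G$.* Fix the codebook and let $\mathcal E=\{\hat Y=m\}$. Since the noises are independent, $G+H=H(\hat Y|Y_1)$. Using $\Pr(m|Y_1,\mathcal E)\le\Pr(m|Y_1)/\Pr(\mathcal E|Y_1)$, we get

$$H(\hat Y|Y_1)\ge\Pr(\mathcal E)H(m|Y_1,\mathcal E)\ge\mathbb E\Big[1_{\mathcal E}\log\frac{\Pr(\mathcal E|Y_1)}{\Pr(m|Y_1)}\Big].$$

The numerator contributes at least $-1/e$, because $x\log x\ge-1/e$. For the denominator, $-\log\Pr(m|Y_1)=\log M-\imath_1+\ell$, and $\mathbb E(-\ell)^+\le\mathbb Ee^{-\ell}=1$. Hence

$$G+H\ge\mathbb E\big[1_{\mathcal E}(\log M-\imath_1)\big]-2.$$

*The limit.* Average over codebooks. The event $\mathcal E$ differs from $\{\imath_2>\log(kM)\}$ with probability at most $1/k$. The normalized information densities have bounded second moments, so the central limit theorem also gives convergence of the expectations above.

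Let $\xi_1,\xi_2$ be jointly Gaussian standard normals with correlation $r$. Let $\phi$ and $\bar\Phi$ be the standard normal density and tail. Then

$$
\begin{aligned}
\liminf_{k\to\infty}\frac{\mathbb E[G-2\Lambda-\mu(H+1)]}{\sigma\sqrt k}
&\ge\mathbb E\big[1_{\{\xi_2>3\}}(3-\xi_1)\big]-2\,\mathbb E(\xi_1-3)^+\\
&=9\bar\Phi(3)-(2+r)\phi(3).
\end{aligned}
$$

The standard bound $\bar\Phi(z)\ge z\phi(z)/(1+z^2)$ shows that this is at least $0.2\,\phi(3)>0$. For large $k$, some codebook has the required property. ∎

### Proof of Theorem 5

Apply Lemma 4 with $\mu=1+C(P)/C(b^2P)$, and put $\tau=(H+1)/C(b^2P)$. We can then choose $\beta>0$ with

$$\Lambda+H<\beta<G-\Lambda-\tau C(P).\tag{20}$$

For small $\epsilon>0$, use Theorem 1 with $U$ constant, $R_{12}=R_{21}=0$, and the following slots.

- Slot 1 carries $\epsilon n$ vectors $X$, with the quantizer $\hat Y$. It has duration $\epsilon k$, and its information terms have weight $\epsilon$.
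- Slot 2 has duration $\epsilon\tau$, with $V=X_{20}\sim N(0,P)$.
- Slot 3 uses the Gaussian inputs of Section V-A with $u_1=u_2=\epsilon\beta(1+P)$. Each user puts its remaining energy into $q_i$.

The proof of Theorem 1 applies unchanged to vector symbols. It extends to these inputs and outputs under power constraints by the standard discretization argument [16, Sec. 3.4].

Here $\Delta=\epsilon H<\epsilon\tau C(b^2P)$, so the second inequality of (3) holds. Also $F_1=\epsilon[I(X;Y_1)+G]$, $F_2=0$, and

$$q_1+q_2=P+\epsilon\big[kP-\mathbb E\|X\|^2-2\beta(1+P)\big]+O(\epsilon^2).$$

Expanding $J_3$ and $J_4$ and using (19), the two distinct sum-rate bounds in (3) are

$$
\begin{aligned}
F_1+J_3&=C(P)+\epsilon\,[G-\Lambda-\tau C(P)-\beta]+O(\epsilon^2),\\
D_1+D_2+J_4-\Delta&=C(P)+\epsilon\,[\beta-\Lambda-H]+O(\epsilon^2).
\end{aligned}
$$

By (20), both exceed $C(P)$ for small $\epsilon$. As $\epsilon\to0$, the remaining constraints tend to $R_1<C(P_1)$, $R_2<C(P_2)$ and $R_2<C(P)$. Since $C(P_1)+C(P_2)>C(P)$, some $\epsilon$ and some rate pair satisfy Theorem 1 with $R_1+R_2>C(P)$.

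Fix this pair, the inputs and the quantizer. The terms in (3) are continuous in $(a_1,a_2)$, so the pair remains achievable near $(1,b)$. On the other hand, Theorem 4 and the bound $A_3$ give

$$R_{\rm PDF}\le C(P)+\tfrac12\log\max\{1,a_1^2,a_2^2\},$$

which tends to $C(P)$ as $(a_1,a_2)\to(1,b)$. The sum rate of the pair therefore exceeds $R_{\rm PDF}$ throughout a neighborhood of $(1,b)$. ∎
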